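# Time Order Is Necessary for Policy Evaluation in Adaptive Experiments: Minimax Rates and a Paradox Concerning the Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the logging policy of an adaptive experiment is unknown, doubly robust (DR) estimators are fitted in chronological order. We show that using this order is necessary, and we determine how much of it is needed. For every convex outcome model, we find the minimax risk, up to logarithms, of estimators that use the order only through $B$ consecutive folds. For $B=1$, estimating a policy value is as hard as estimating the whole outcome regression. Over $\beta$-Hölder functions of $d$ covariates, the rate is exactly $T^{-\beta/(2\beta+d)}$. Cross-fitting with random folds and likelihood-based estimation therefore miss the $\sqrt T$ rate at every smoothness level. Each further fold shrinks the loss by an explicit factor, which we attain with a *relay DR estimator*. This yields a sharp threshold, of order $\log T$, for the number of folds that $\sqrt T$-consistency requires. The failure persists for a single infinitely smooth outcome regression and a single logging policy that converges uniformly to a fair coin.

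## 1 Introduction

An *adaptive experiment* revises its assignment probabilities, the *logging policy*, as outcomes arrive. Afterwards, one often wants the value of another policy or an average treatment effect (ATE). This task is *off-policy value estimation* (OPVE). If the assignment probabilities were recorded, inverse probability weighting (IPW) and its augmented version (AIPW) attain the $\sqrt T$ rate, where $T$ is the sample size (van der Laan, 2008; Hadad et al., 2021).

Kato, Yasui and McAlinn (2021) studied the case in which the probabilities were not recorded. They replaced cross-fitting (Chernozhukov et al., 2018) by *adaptive-fitting*, which estimates the nuisance functions at each round from earlier rounds only. Their adaptive DR (ADR) estimator is asymptotically normal if the logging policy converges and both nuisance functions are estimated fast enough.

Their work leaves a basic question open. The usual proof for cross-fitting breaks under feedback, but does the estimator break? More generally, can any estimator designed for i.i.d. samples be trusted on adaptive logs? We answer this through three contributions.

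**(I) Minimax risk at every time resolution.** For any convex outcome model, the minimax risk of estimators that use $B$ consecutive folds is, up to logarithms,
$$T^{-1/2}+e_T+\rho^B\Delta_T .$$
The first two terms are already present for i.i.d. samples. The third is the subject of this paper. Here $\Delta_T$ is the rate for estimating the whole regression function, and $\rho=1-2\varepsilon$ for two actions with probabilities at least $\varepsilon$. Our lower bound rests on an exact identity by which feedback within a fold imitates a change in the regression function.

**(II) The relay DR estimator.** We attain this risk by passing the covariate imbalance of each fold on to the next. The logging policy is neither modeled nor assumed to converge. For Hölder smoothness $\beta>d/2$, the number of folds needed for the $\sqrt T$ rate is asymptotically $d\log T/\{(4\beta+2d)\log(1/\rho)\}$.

**(III) A paradox concerning time order.** The likelihood of the outcome model does not depend on the order of the observations. Nevertheless, discarding the order costs a polynomial factor. Every order-invariant estimator also fails to be $\sqrt T$-consistent under some fixed, convergent logging policy. This includes IPW with a pooled estimate of the logging policy, whose behavior under dependence Kato et al. (2021) left open.

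**Organization of this paper.** Sections 2 and 3 give the setting and background. Section 4 constructs the estimator, Section 5 states the minimax results, and Section 6 discusses the paradox. The appendices contain all proofs.

## 2 Problem setting

Let $(X_t,Y_t(1),\dots,Y_t(K))$, $t\in[T]$, be i.i.d. with unknown law $P$, where $K\ge2$. Write $\Omega_t=(X_s,A_s,Y_s)_{s\le t}$ for the history. The data-generating process is
$$A_t\sim\pi_t(\cdot\mid X_t,\Omega_{t-1}),\qquad Y_t=Y_t(A_t),\tag{1}$$
where each action is drawn with a fresh random seed. The analyst observes $\Omega_T$ and does not know the logging policy $\pi=(\pi_t)$.

### 2.1 OPVE

Let $f^*(a,x)=\mathbb E[Y_t(a)\mid X_t=x]$. For a known evaluation function $\pi^{\rm e}$ with $1\le\sum_a|\pi^{\rm e}(a|x)|\le2$, the target is
$$R=\mathbb E\Big[\sum_{a=1}^K\pi^{\rm e}(a|X_t)f^*(a,X_t)\Big].$$
This covers policy values and the ATE.

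**Assumption 1.** For a known $\varepsilon\in(0,1/K)$, we have $\pi_t(a|x,\Omega_{t-1})\ge\varepsilon$ for all $t,a,x$ and $\Omega_{t-1}$.

**Assumption 2.** For all $a$, $|Y_t(a)|\le2$ and $f^*(a,\cdot)\in\mathcal F$. Here $\mathcal F$ is a known convex class of $[-1,1]$-valued functions that contains the constants $\pm1$.

The covariate distribution is unrestricted, and $\mathcal F$ may depend on $T$. For measurability, we assume that $\mathcal F$ has a countable subset that is dense for pointwise convergence.

### 2.2 Notations

Assumption 1 places every $\pi_t(a|x,\Omega_{t-1})$ in $[\varepsilon,1-(K-1)\varepsilon]=[g(1-\rho),g(1+\rho)]$, where
$$g=\frac{1-(K-2)\varepsilon}{2},\qquad \rho=\frac{1-K\varepsilon}{1-(K-2)\varepsilon}\in(0,1).$$

Points $x_1,\dots,x_m$ are *$v$-shattered* if there are levels $\mu_j$ such that, for each $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ has $\sigma_j(f(x_j)-\mu_j)\ge v$ for all $j$. The fat-shattering dimension $\operatorname{fat}(v)$ is the supremum of such $m$. Define
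$$\Delta_T=\sup_{0<v\le1}\min\Big\{v,\sqrt{\operatorname{fat}(v)/T}\Big\},\qquad e_T=\sup_{0<v\le1}v\min\big\{1,\operatorname{fat}(v)/T\big\}.$$
Since $\operatorname{fat}(1)\ge1$, we have $\Delta_T\ge T^{-1/2}$ and $e_T\ge1/T$. The quantity $\Delta_T$ balances $\operatorname{fat}(v)$ against $Tv^2$, so it is the usual nonparametric regression rate.

We write $\mathcal H^\beta$ for the unit $\beta$-Hölder ball on $[0,1]^d$. Unless stated otherwise, $c,C>0$ depend only on $K$ and $\varepsilon$, and also on the smoothness and $d$ in Hölder examples. We assume throughout that $T$ exceeds such a constant.

## 3 Preliminaries of OPVE

### 3.1 Existing estimators

Split $[T]$ into consecutive intervals $I_1,\dots,I_B$ of lengths $n_1,\dots,n_B$. A *$B$-fold estimator* is any possibly randomized function of the $B$ multisets $\{(X_t,A_t,Y_t):t\in I_b\}$. It knows the fold of each observation but ignores the order inside a fold. A $1$-fold estimator is called *order-invariant*.

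Standard i.i.d. methods are order-invariant. Examples are the direct method, matching, balancing weights, IPW with a pooled estimated propensity score (Hirano et al., 2003), and DR estimation with random cross-fitting folds. Cross-fitting over $B$ contiguous blocks, and adaptive-fitting with one refit per block, are $B$-fold estimators when their learners treat training points symmetrically. The ADR estimator has $B=T$.

### 3.2 Minimax risk

For folds whose lengths differ by at most one, let
$$\mathcal M_{T,B}=\inf_{\widehat R}\ \sup_{P,\pi}\ \mathbb E|\widehat R-R|.$$
The infimum is over $B$-fold estimators, and the supremum is subject to Assumptions 1–2. Thus $\mathcal M_{T,T}$ is the unrestricted minimax risk. For general $B$, $\mathcal M_{T,B}$ is also the minimax risk when logs carry only coarse time stamps.

### 3.3 Related work

Much of the work on inference after adaptive experiments uses known assignment probabilities (van der Laan, 2008; Hadad et al., 2021; Bibaut et al., 2021; Guo and Xu, 2026). Shen et al. (2026) show that i.i.d. one-step estimators remain efficient under directional stability and a remainder condition. Theorem 4 below shows that convergence of the policy alone is not enough for any order-invariant estimator.

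Feedback is known to bias sample means (Nie et al., 2018) and to invalidate the frequentist coverage of credible intervals (Du et al., 2025). Khamaru et al. (2021) prove dimension-dependent lower bounds for linear models with arbitrarily adaptive covariates; see also Lin et al. (2023). In our setting the covariates are i.i.d. and overlap is strict, and the loss comes entirely from ignoring the order. Robins and Ritov (1997) showed that likelihood-based estimators can fail with i.i.d. data when smoothness is absent. Under feedback, smoothness does not restore their $\sqrt T$ rate.

Our estimator combines minimax balancing (Hirshberg and Wager, 2021) with sequential bias reduction by predictable weights (Deshpande et al., 2018). Predictable weights play a similar role in panel models with feedback (Chamberlain, 1992). Our lower bounds compare mixtures that couple the policy with the regression function, as in Robins et al. (2009). For discrete covariates and i.i.d. data, the term $e_T$ is due to Zeng et al. (2024). Our lower bound for that term adapts their moment-matching argument, which builds on Wu and Yang (2016).

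## 4 The relay DR estimator

Let $\bar{\mathbb P}$ and $\mathbb P_b$ denote averages over $[T]$ and $I_b$, and let $\mathcal G=\mathcal F-\mathcal F$. Set
$$\delta=\frac1{\log T},\qquad \varrho=\frac{\rho+2\delta}{1-\delta},\qquad W_b=4\varrho^{\,b-1}.$$

Fix an action $a$ and put $D_t=\mathbf 1[A_t=a]$. Start with the functional $L_0(h)=\bar{\mathbb P}[\pi^{\rm e}(a|X)h(X)]$. For $b=1,\dots,B$, choose weights $(w_t)_{t\in I_b}$ that solve
$$\min_{|w_t|\le W_b}\ \sup_{h\in\mathcal G}\ \big|L_{b-1}(h)-\mathbb P_b[wh]\big|,\tag{2}$$
taking the solution of least Euclidean norm. Then set
$$L_b(h)=\mathbb P_b[w(1-D/g)h].$$
The weights of a fold are chosen without looking at its actions. Those actions leave the imbalance $L_b$, which becomes the target of the next fold.

Write $w_t(a)$ for the weights of action $a$. Given regression estimates $\hat f(a,\cdot)\in\mathcal F$, define
$$\widehat R^{\rm relay}=\sum_{a=1}^K\Big\{\bar{\mathbb P}\big[\pi^{\rm e}(a|X)\hat f(a,X)\big]+\sum_{b=1}^B\mathbb P_b\Big[\frac{w(a)\mathbf 1[A=a]}{g}\big(Y-\hat f(a,X)\big)\Big]\Big\},$$
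truncated to $[-2,2]$. This is a $B$-fold estimator whenever $\hat f$ is order-invariant.

**Theorem 1 (Error of the relay DR estimator).** *Suppose Assumptions 1–2 hold. Take any folds, and let $\kappa=T/\min_bn_b$. For $\zeta\in(0,1)$, with probability at least $1-\zeta-C/T$,*
$$|\widehat R^{\rm relay}-R|\le C\Big\{\Big(\log\frac2\zeta\sum_{b=1}^B\frac{\varrho^{2b}}{n_b}\Big)^{1/2}+\kappa^2e_T\log^5T+\varrho^B\max_a\bar{\mathbb P}\big|\hat f(a,X)-f^*(a,X)\big|\Big\}.$$
*The estimate $\hat f$ may use all the data. There is an order-invariant $\hat f$ for which the last maximum is at most $C\Delta_T\log T$ with probability at least $1-C/T$.*

The proof is in Appendix B.

**Double robustness.** The last term has the product form of a DR remainder. With one fold, it is the regression error times approximately $\rho$, the relative error of guessing $\pi_t=g$. Each further fold multiplies it by the same factor.

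## 5 The necessity of adaptive-fitting

Our main theorem shows that no estimator gains more from a fold.

**Theorem 2 (Minimax risk with $B$ folds).** *For every class $\mathcal F$ as in Assumption 2 and every $1\le B\le T$,*
$$c\Big\{\frac1{\sqrt T}+\frac{e_T}{\log^2T}+\frac{\rho^B\Delta_T}{\log^3T}\Big\}\le\mathcal M_{T,B}\le C\Big\{\frac{\log T}{\sqrt T}+e_T\log^7T+\rho^B\Delta_T\log T\Big\}.$$

The proof is in Appendix C. The table gives three examples, with logarithms omitted.

| Outcome model | $\operatorname{fat}(v)$ | $B=T$ | $B=1$ |
|---|---|---|---|
| $k\le T$ strata | $k$ | $T^{-1/2}+k/T$ | $\sqrt{k/T}$ |
| Nondecreasing on $\mathbb R$ | $\asymp 1/v$ | $T^{-1/2}$ | $T^{-1/3}$ |
| $\mathcal H^\beta$ | $\asymp v^{-d/\beta}$ | $T^{-1/2}+T^{-\beta/d}$ | $T^{-\beta/(2\beta+d)}$ |

The two bounds have the same base $\rho$, so they determine the required number of folds including its leading constant.

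**Corollary 1 (Threshold).** *Let $\mathcal F=\mathcal H^\beta$ with $\beta>d/2$, fix $\omega\in(0,1)$, and put*
$$B^*=\frac{d\log T}{(4\beta+2d)\log(1/\rho)}.$$
*If $B\le(1-\omega)B^*$, then $\sqrt T\mathcal M_{T,B}$ grows polynomially in $T$. If $B\ge(1+\omega)B^*$, then $\sqrt T\mathcal M_{T,B}$ is bounded.*

For order-invariant estimators, a second construction removes the logarithmic loss.

**Theorem 3 (Order-invariant estimators).** *We have $\mathcal M_{T,1}\ge c\min\{\Delta_T,(\log T)^{-1/2}\}$, even if the logging policy may be updated only once. For $\mathcal F=\mathcal H^\beta$ and any $\beta>0$,*
$$\mathcal M_{T,1}\asymp T^{-\beta/(2\beta+d)}.$$

The proof is in Appendix D.

**The role of feedback.** Suppose $\pi_t(a|x)$ varies arbitrarily with $t$ but ignores the history. Shuffle the observations at random and apply the relay DR estimator. Given the shuffle, model (1) still holds. This order-invariant procedure therefore has error $T^{-1/2}+e_T$ up to logarithms. The extra loss in Theorem 3 is thus caused by feedback, and time variation alone does not produce it.

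## 6 Paradox concerning time order

### 6.1 Likelihood-based estimators

In a dominated model, the density of the log is
$$\prod_t\pi_t(A_t|X_t,\Omega_{t-1})\ \prod_tp(X_t)\,p(Y_t|X_t,A_t).$$
For each fixed logging policy, the unordered sample is therefore sufficient for $P$. Any estimator that depends on the data only through the second product is order-invariant. This includes penalized maximum likelihood, and every Bayes estimator whose prior makes $P$ and $\pi$ independent.

By Theorem 3, none of these estimators is uniformly $\sqrt T$-consistent over any Hölder ball. Recorded propensities restore the $\sqrt T$ rate through IPW. When $\beta>d/2$, time order restores it as well, by Corollary 1. The likelihood for $P$ uses neither.

### 6.2 Failure under one convergent logging policy

The hard instances above change with $T$. The failure also occurs in the asymptotic setting of Kato et al. (2021), where one experiment runs forever and its policy converges.

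**Theorem 4.** *Let $K=2$, let $R$ be the ATE, and let $X_t$ be uniform on $[0,1]^d$. Let $\widehat R_T$ be any sequence of $B_T$-fold estimators, with folds of arbitrary lengths.*

*(a) Suppose $B_T=B$ is fixed, $\alpha,\beta>0$, and $B\alpha<d/2$. Then there is a single pair $(P,\pi)$ satisfying Assumptions 1–2 with $\mathcal F=\mathcal H^\beta$ such that, for all $t$ and all histories,*
$$\pi_t(1|\cdot,\Omega_{t-1})\in\mathcal H^\alpha,\qquad\|\pi_t(1|\cdot,\Omega_{t-1})-\tfrac12\|_\infty\le t^{-\alpha/(2\beta+d)},$$
*and, for infinitely many $T$,*
$$\Pr\Big(|\widehat R_T-R|\ge T^{-(B\alpha+\beta)/(2\beta+d)}/\log^2T\Big)\ge1/5 .$$

*(b) Suppose $B_T=o(\log T)$. Then there is a single pair $(P,\pi)$, with bounded outcomes, $f^*(a,\cdot)\in C^\infty$, $\pi_t\ge\varepsilon$ and $\pi_t\to1/2$ uniformly, for which $\sqrt T(\widehat R_T-R)$ is not bounded in probability.*

The proof is in Appendix E.

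**Donsker condition.** For $B=1$, part (a) rules out $\sqrt T$-consistency whenever $\alpha<d/2$, however large $\beta$ is. The value $d/2$ is the Donsker threshold for $\mathcal H^\alpha$. With i.i.d. data, cross-fitting removes this restriction and needs only $\alpha\beta>d^2/4$. Under feedback, no order-invariant method removes it.

### 6.3 Cause of the paradox

Consider one stratum, and divide each fold into a short *probe* and a *main phase*. After the probe, the policy picks a sign $\xi$. This sets the average probability of action 1 in the fold to $g(1-r\xi)$, where $r$ is slightly below $\rho$.

Once the order inside the fold is forgotten, the conditional mean of the probe's score is a known multiple of the whole fold's score. Choosing $\xi$ in response to noise in the probe then looks the same as shifting $f^*$ in the direction $\xi$.

The policy can react to the noise but cannot change its distribution. This imposes $\mathbb E[\xi(1-r\xi)]=0$, that is, $\mathbb E\xi=r$. Across strata, the hidden shifts therefore average to a fraction $r$ of their size. With $B$ folds, the shift has direction $\xi_1\cdots\xi_B$, and the fraction is $r^B$.

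## 7 Conclusion

Without recorded propensities, an estimator that ignores time order can do no better in the worst case than the regression rate. Each chronological fold reduces this loss by the factor $\rho$, and the relay DR estimator attains the resulting risk up to logarithms.

These results concern rates under strict overlap and a known convex outcome model. We do not derive a limiting distribution or study computation. The exponent in Theorem 4(a) is only a lower bound. As usual in minimax theory, the hard logging policies are chosen together with the outcome distribution, and particular bandit algorithms may be more benign.

## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.
- Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A., and van der Laan, M. (2021). Post-contextual-bandit inference. *NeurIPS*.
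- Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. *J. Bus. Econom. Statist.* 10.
- Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Du, K., Nair, Y., and Janson, L. (2025). Bernstein–von Mises for adaptively collected data. arXiv:2511.06639.
- Guo, Y., and Xu, Z. (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- Hirano, K., Imbens, G., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.
- Hirshberg, D., and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
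- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kato, M., Yasui, S., and McAlinn, K. (2021). The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.
- Nie, X., Tian, X., Taylor, J., and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Robins, J., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
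- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- van der Laan, M. (2008). The construction and analysis of adaptive group sequential designs. U.C. Berkeley working paper.
- van der Vaart, A., and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.
- Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A. Mathematical preliminaries

**Proposition 1** (consequence of Alon et al., 1997, Lemma 3.5). *For any $T$ points and $v\in[1/T,1]$, there is a set $\mathcal N_v\subset\mathcal F$ with $\log|\mathcal N_v|\le C\operatorname{fat}(v/8)\log^2T$ such that every $f\in\mathcal F$ is within $v$ of some member of $\mathcal N_v$ at all the points.*

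We choose these nets as functions of the unordered covariates.

**Proposition 2** (Azuma and Bernstein inequalities; for (ii), see Hoeffding, 1963, Theorem 4). *For $x>0$, each of the following holds with probability at least $1-2e^{-x}$.*

*(i) A sum of martingale differences bounded by constants $c_t$ has absolute value at most $(2x\sum c_t^2)^{1/2}$.*

*(ii) For a list with mean square $s^2$ and entries bounded by $M$, the mean of $n$ draws without replacement is within $C(s\sqrt{x/n}+Mx/n)$ of the list's mean.*

*(iii) A mean-zero compound Poisson sum with variance $V$ and jumps bounded by $M$ has absolute value at most $\sqrt{2Vx}+Mx$.*

The definitions of $\Delta_T$ and $e_T$ give, for $v\le1$,
$$v>\Delta_T\ \Rightarrow\ \operatorname{fat}(v)\le T\Delta_T^2,\qquad\quad v>e_T\ \Rightarrow\ v\operatorname{fat}(v)\le Te_T.\tag{3}$$

**Lemma 1.** *Let $v_0\in(0,1]$ and $m=\lceil\min\{\operatorname{fat}(v_0),T\}/(2K)\rceil$. After relabeling the actions and possibly negating $\pi^{\rm e}$, there are points $x_1,\dots,x_m$ with $\pi^{\rm e}(1|x_j)\ge1/K$ on which $\mathcal F$ realizes every vector in a cube $\prod_j[\mu_j-v_0,\mu_j+v_0]$.*

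*Proof.* At each shattered point, some action has $|\pi^{\rm e}|\ge1/K$. By pigeonhole, $m$ of the points share this action and its sign. Let $f_\sigma\in\mathbb R^m$ be the shattering vectors. For any $u$ and any $y$ in the cube, choosing $\sigma$ to match the signs of $u$ gives $\langle u,f_\sigma\rangle\ge\langle u,\mu\rangle+v_0\|u\|_1\ge\langle u,y\rangle$. Hence $y$ cannot be strictly separated from the convex hull of the $f_\sigma$, and so it lies in that hull. ∎

## Appendix B. Proof of Theorem 1

Fix $a$, and abbreviate $\pi_t=\pi_t(a|X_t,\Omega_{t-1})$ and $f^*=f^*(a,\cdot)$. We use the filtration generated by $X_1,\dots,X_T$ and $\Omega_t$. Future covariates are independent of the data so far. Hence $D_t-\pi_t$ and $D_t(Y_t-f^*(X_t))$ are martingale differences, and $w_t$ is predictable. For $t\in I_b$, put $z_t=w_t(\pi_t-D_t)/(gW_b)$, so that $|z_t|\le1/g$. We take $T$ large enough that $\delta\le1/2$ and $\varrho\le(1+\rho)/2$.

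**Step 1: Uniform deviations.** Let $\bar e=C\kappa^2e_T\log^5T$. We show that with probability at least $1-1/T$, for all $b$ and all $h\in\mathcal G$,
$$\big|\mathbb P_b|h|-\bar{\mathbb P}|h|\big|\le\delta\,\bar{\mathbb P}|h|+\bar e,\qquad\big|\mathbb P_b[zh]\big|\le\delta\,\bar{\mathbb P}|h|+\bar e.\tag{4}$$

Put $v_k=2^{-k}$. Let $k_*$ be the largest $k\ge1$ with $v_k>8e_T$, or zero if there is none. Then $k_*\le\log_2T$ and $v_{k_*}\le16e_T$.

For $1\le k\le k_*$, choose $u\in\mathcal N_{v_k}-\mathcal N_{v_k}$ within $2v_k$ of $h$ on the sample, and put $h_k=\operatorname{sign}(u)(|u|-2v_k)_+$. Set $h_0=0$. On the sample, $|h_k|\le|h|$ and $|h_k-h|\le4v_k$. Therefore
$$|h_k-h_{k-1}|\le12v_k,\qquad\bar{\mathbb P}(h_k-h_{k-1})^2\le24v_k\,\bar{\mathbb P}|h|.$$
The same bounds hold for $|h_k|-|h_{k-1}|$.

Given the unordered covariates, those in $I_b$ are a sample without replacement. Apply Proposition 2(ii) to $|h_k|-|h_{k-1}|$. Given the ordered covariates, apply Proposition 2(i) to $z(h_k-h_{k-1})$. By Proposition 1, the choice $x_k=C\operatorname{fat}(v_k/8)\log^2T$ permits a union bound over all pairs $(h_k,h_{k-1})$, levels and folds. Both deviations at level $k$ are then at most
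$$C\kappa\Big\{\sqrt{v_kx_k\,\bar{\mathbb P}|h|/T}+v_kx_k/T\Big\}.$$
By (3), $v_kx_k/T\le Ce_T\log^2T$. Sum over $k$ and add the remainder $Cv_{k_*}$. The total is at most $C\kappa\log^2T\,(e_T\bar{\mathbb P}|h|)^{1/2}+C\kappa e_T\log^3T$. The arithmetic–geometric mean inequality gives (4).

**Step 2: Contraction.** Write $1-D_t/g=(1-\pi_t/g)+(\pi_t-D_t)/g$. Since $|1-\pi_t/g|\le\rho$, (4) implies
$$|L_b(h)|\le W_b\big\{(\rho+2\delta)\bar{\mathbb P}|h|+2\bar e\big\},\qquad b\ge1.\tag{5}$$
The restriction of $\mathcal G$ to the sample is bounded, convex and symmetric. By the minimax theorem, the value of (2) equals
$$\sup_{h\in\mathcal G}\{L_{b-1}(h)-W_b\mathbb P_b|h|\}.$$
By (4), $\mathbb P_b|h|\ge(1-\delta)\bar{\mathbb P}|h|-\bar e$. For $b=1$, we have $|L_0(h)|\le2\bar{\mathbb P}|h|$, so the value is at most $4\bar e$. For $b\ge2$, we have $(1-\delta)W_b=(\rho+2\delta)W_{b-1}$, so by (5) the value is at most $3W_{b-1}\bar e$. These values sum to at most $C\bar e$.

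**Step 3: Telescoping.** Put $h=\hat f-f^*\in\mathcal G$. The contribution of action $a$ to the untruncated estimator, minus $\bar{\mathbb P}[\pi^{\rm e}f^*]$, equals
$$\sum_{b=1}^B\{L_{b-1}(h)-\mathbb P_b[wh]\}+L_B(h)+\sum_{b=1}^B\mathbb P_b[wD(Y-f^*)/g].$$
Step 2 bounds the first two terms by $C\bar e+C\varrho^B\bar{\mathbb P}|h|$, uniformly in $h$. Proposition 2(i) bounds the last term by $C\{\log(2/\zeta)\sum_b\varrho^{2b}/n_b\}^{1/2}$, except with probability $\zeta/(K+1)$. The same bound applies to $\sum_a\bar{\mathbb P}[\pi^{\rm e}f^*]-R$. Summing over actions proves the first claim, since truncation cannot increase the error.

**Step 4: Regression.** Let $\hat f$ minimize $\sum_tD_t(Y_t-f(X_t))^2$ over a $v$-net $\mathcal N$, with ties broken by a fixed ordering of the net. For $u=f-f^*$, the excess loss at round $t$ is $D_t\{u^2-2u(Y_t-f^*)\}$, with functions evaluated at $X_t$. It is bounded by $8|u|$, and its conditional mean lies in $[\varepsilon u^2,u^2]$.

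Apply Proposition 2(i) to each member of $\mathcal N$ with $x=\log(2T|\mathcal N|)$. Compare $\hat f$ with a net point within $v$ of $f^*$. For $s^2=\bar{\mathbb P}(\hat f-f^*)^2$, this gives $\varepsilon s^2\le v^2+C(s+v)\sqrt{x/T}$. Hence, with probability at least $1-1/T$,
$$s\le C\Big\{v+\sqrt{\log(2T|\mathcal N|)/T}\Big\}.\tag{6}$$
Take $v=16\Delta_T$ and use Proposition 1 and (3) to obtain $s\le C\Delta_T\log T$. If $16\Delta_T>1$, the choice $\hat f=0$ suffices. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

In all lower bounds, outcomes take the values $\pm2$, and an outcome with mean $f$ equals $y$ with probability $1/2+yf/8$. Actions other than 1 have mean zero and share the remaining assignment probability equally. Assumption 1 then holds whenever the probability of action 1 lies in $[g(1-\rho),g(1+\rho)]$.

### C.1 Reduction to two mixtures

Consider two random experiments, labeled $+$ and $-$. Each first draws a law $P$, a possibly randomized adaptive rule, and the lengths of $B$ consecutive blocks and of any phases within them. It then runs the rule on fresh units from $P$.

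**Lemma 2.** *Suppose that:*

- *in each experiment, with probability at least $0.9$, all blocks have at least $T$ rounds;*
- *the two laws of the $B$ block multisets are within total variation distance $0.1$;*
- *for some $R_0$ and $s>0$, $\Pr_+(R\ge R_0+s)\ge0.9$ and $\Pr_-(R\le R_0-s)\ge0.9$.*

*Then every $B$-fold estimator has $\Pr(|\widehat R-R|\ge s)\ge1/4$ under some instance of (1). In this instance, $P$ is one of the laws drawn, and the logging policy uses only assignment functions used by the rules.*

*Proof.* Retain $n_b$ uniformly chosen rounds of block $b$ and apply the estimator. Set $\widehat R=0$ if some block has fewer than $T$ rounds. The result is a randomized function of the block multisets, so $\Pr_+(\widehat R\le R_0)+\Pr_-(\widehat R>R_0)\ge0.9$. In one of the experiments, $|\widehat R-R|\ge s$ therefore has probability at least $0.35$. With probability at least $1/4$, this event occurs and no block is short.

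Now condition on $P$, the rule and its internal seeds, all lengths, and the retained positions. Condition also on the covariates, potential outcomes and assignment seeds of the discarded rounds. For some value of these variables, the conditional probability is still at least $1/4$. The retained units remain i.i.d. from $P$, and their assignment probabilities are functions of the current covariate and the retained history. This is an instance of (1). ∎

### C.2 Hiding a shift inside the folds

Let $\mathcal C_1,\dots,\mathcal C_m$ partition the covariate space into cells of probability $1/m$. Let $0\le\psi_j\le\chi_j\le1$ vanish outside $\mathcal C_j$, with $\chi_j=1$ wherever $\psi_j>0$. Assume
$$a_j:=\mathbb E[\pi^{\rm e}(1|X)\psi_j(X)]\ge c_0/m.$$
Suppose the functions $f_\theta=f_0+v\sum_j\theta_j\psi_j$, $\theta\in[0,1]^m$, take values in $[-1,1]$.

**Proposition 3.** *There are $c,C>0$, depending only on $c_0$, with the following property. Let $m,B\le T$ and $\rho_0\in(0,\rho]$, and suppose*
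$$0<v\le\frac{c\sqrt{m/T}}{B^2\log T},\qquad\rho_0^B\sqrt m\ge C.$$
*For every estimator with at most $B$ folds, of any lengths, there are a mean $f^*(1,\cdot)=f_\theta$ and a logging policy such that*
$$\Pr(|\widehat R-R|\ge c\rho_0^Bv)\ge1/4.$$
*Each $\pi_t(1|\cdot,\Omega_{t-1})$ equals $g$ or $g(1-\rho_0\sum_j\xi_j\chi_j)$ for some signs $\xi_j$.*

*Proof.* Put $\eta=1/(2B)$ and $r=(1-\eta)\rho_0$, so that $r^B\ge\rho_0^B/2$.

Block $b$ begins with a probe of $\operatorname{Poisson}(2\eta T)$ rounds, in which action 1 has probability $g$. The rule then picks a sign $\xi_{jb}$ for each cell. A main phase of $\operatorname{Poisson}(2(1-\eta)T)$ rounds follows, in which action 1 has probability $g(1-\rho_0\sum_j\xi_{jb}\chi_j)$. All blocks have at least $T$ rounds with probability tending to one.

We will draw the $\theta_j$ independently and choose each cell's signs using only that cell's parameter and data. By Poisson splitting, the cells are then independent. Fix a cell and drop $j$. Let $U_b$ be its probe data in block $b$, let $O_b$ be the multiset of all its data in that block, and put $O=(O_1,\dots,O_B)$.

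**Step 1: An exact identity.** Define a non-adaptive reference law $Q$ as follows. Draw $\theta$ from
$$\nu=\tfrac13\delta_0+\tfrac13\delta_1+\tfrac13\operatorname{Unif}(0,1),$$
where $\delta_x$ is the point mass at $x$. Independently draw i.i.d. signs with probabilities $q(\xi_b)=(1+r\xi_b)/2$. Then
$$\mathbb E_Q\,\xi_b=r,\qquad\mathbb E_Q[\xi_b(1-r\xi_b)]=0.\tag{7}$$

Let $p_\theta(y|x)=1/2+yf_\theta(x)/8$. For a multiset $U$, let $S_\theta(U)$ be the sum of $\partial_\theta\log p_\theta(y|x)$ over its action-1 observations. Define
$$H=\Big(\prod_{b=1}^B\xi_b\Big)\Big\{\mathbf 1[\theta=1]-\mathbf 1[\theta=0]-\frac{\mathbf 1[0<\theta<1]}{\eta}\sum_{b=1}^B(1-r\xi_b)S_\theta(U_b)\Big\}.$$
We claim that
$$\mathbb E_Q[H\mid\xi,O]=0.\tag{8}$$

Only observations with $\psi(x)>0$ contribute to the score, and these have $\chi(x)=1$. Given $(\theta,\xi,O)$, each such action-1 observation in $O_b$ came from the probe with probability
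$$\frac{\eta}{\eta+(1-\eta)(1-\rho_0\xi_b)}=\frac{\eta}{1-r\xi_b}.$$
Thus $\eta^{-1}(1-r\xi_b)S_\theta(U_b)$ has conditional mean $S_\theta(O_b)$.

Given $\xi$, the law of the covariates and actions does not depend on $\theta$. The conditional law of $\theta$ given $(\xi,O)$ is therefore proportional to $\ell_\theta\,\nu(d\theta)$, where $\ell_\theta$ is the product of $p_\theta(y|x)$ over all action-1 observations. Since $\partial_\theta\ell_\theta=\ell_\theta\sum_bS_\theta(O_b)$, the left side of (8) is a multiple of
$$\ell_1-\ell_0-\int_0^1\partial_\theta\ell_\theta\,d\theta=0.$$

**Step 2: Two adaptive rules.** Let $\tilde S_\theta$ be $S_\theta$ clipped to $[-1/(4B^2),1/(4B^2)]$. For $b=0,\dots,B$, put
$$M_b=r^{B-b}\Big(\prod_{k\le b}\xi_k\Big)\Big\{\mathbf 1[\theta=1]-\mathbf 1[\theta=0]-\frac{\mathbf 1[0<\theta<1]}{\eta}\sum_{k\le b}(1-r\xi_k)\tilde S_\theta(U_k)\Big\}.$$
Then $|M_b|\le1$. By (7), for *every* value of $U_b$,
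$$\sum_{\xi_b=\pm1}q(\xi_b)M_b=M_{b-1}.\tag{9}$$

In experiment $\pm$, draw $\theta$ from $(1\pm M_0/2)\,\nu$, which is a probability measure. After the probe of block $b$, choose $\xi_b$ with probability
$$q(\xi_b)\,\frac{1\pm M_b/2}{1\pm M_{b-1}/2}.$$
These probabilities are positive and sum to one by (9). They depend only on $\theta$, earlier signs, and probes already observed, so they define a valid adaptive rule. The factors telescope, and the resulting law is $Q_\pm=(1\pm M_B/2)\,Q$.

**Step 3: Indistinguishability.** Under $Q$ and given $\theta$, the variable $S_\theta(U_b)$ is a mean-zero compound Poisson sum. Its jumps are bounded by $v\le c/(B^2\log T)$, and its variance is at most $2\eta Tv^2/m\le c^2/(B^5\log^2T)$.

For small $c$, Proposition 2(iii) with $x=10\log T$ shows that clipping occurs with probability at most $2T^{-10}$. By Cauchy–Schwarz, $\mathbb E_Q|S_\theta(U_b)-\tilde S_\theta(U_b)|\le2T^{-5}$. Hence $\mathbb E_Q|H-M_B|\le8B^2T^{-5}$.

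By (8), the total variation distance between the laws of $O$ under $Q_+$ and $Q_-$ is
$$\tfrac12\,\mathbb E_Q\big|\mathbb E_Q[M_B-H\mid O]\big|\le4B^2T^{-5}.$$
Over all $m$ cells, the distance is at most $4T^{-2}$.

**Step 4: Separation.** We have $\mathbb E_\pm\theta_j=1/2\pm r^B/6$. Also $R=\text{const}+v\sum_ja_j\theta_j$, with $c_0/m\le a_j\le2/m$. The two means of $R$ therefore differ by at least $c_0v\rho_0^B/6$, while its variance in each experiment is at most $v^2/m$. If $\rho_0^B\sqrt m\ge C$, Chebyshev's inequality verifies the last condition of Lemma 2 with $s=c_0v\rho_0^B/24$. ∎

### C.3 Lower bound in Theorem 2

It suffices to bound the risk below by each of the three terms separately.

**The term $T^{-1/2}$.** Put all covariate mass on one point with $\pi^{\rm e}(1|x)\ge1/K$, as in Lemma 1, and use a constant policy. The constant means $0$ and $c/\sqrt T$ for action 1 give sample laws with Kullback–Leibler divergence $O(c^2)$. The two-point bound gives risk at least $cT^{-1/2}$.

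**The term $\rho^B\Delta_T$.** Let $B_0=\lceil\log T/\log(1/\rho)\rceil$. If $B>B_0$, the term is at most $1/T$, so assume $B\le B_0$.

Choose $v_0$ with $\min\{v_0,\sqrt{\operatorname{fat}(v_0)/T}\}\ge\Delta_T/2$. Lemma 1 gives $m\ge T\Delta_T^2/(8K)$ points. Make $X$ uniform on them, set $f_0(x_j)=\mu_j$, and let $\psi_j=\chi_j$ be their indicators.

If $\rho^B\sqrt m\ge C$, apply Proposition 3 with $\rho_0=\rho$ and $v=c\Delta_T/(B^2\log T)\le v_0$. This gives risk at least $c\rho^B\Delta_T/\log^3T$. Otherwise $\rho^B\Delta_T\le CT^{-1/2}$, and the first bound suffices.

**The term $e_T$.** We use i.i.d. designs. For these, shuffling the data does not change the risk of any estimator, so Lemma 2 with one block bounds the risk for every $B$.

Choose $v_0$ with $v_0\min\{1,\operatorname{fat}(v_0)/T\}\ge e_T/2$, and apply Lemma 1. We may assume $m\ge2$, since otherwise $e_T\le C/T$. Put $k=\lceil\log T\rceil$, $\lambda_*=\rho/(4k^2)$ and $\mathcal J=[1/(4k^2),1]$.

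Markov's polynomial inequality states that $\|p'\|_{[0,1]}\le2k^2\|p\|_{[0,1]}$ in supremum norm when $\deg p\le k$. It implies $\|p\|_{[0,1]}\le2\|p\|_{\mathcal J}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\mathcal J$ with $\|\sigma\|\le2$ and $\int p\,d\sigma=p(\lambda_*)$ for all such $p$.

For $j<m$, draw $\lambda_j$ independently from $|\sigma|/\|\sigma\|$. In experiment $\pm$, set $\theta_j=1$ if $\pm(d\sigma/d|\sigma|)(\lambda_j)=1$, and $\theta_j=0$ otherwise. At $x_j$, give action 1 the mean $\mu_j+v_0\theta_j$ and the probability $g(1-\lambda_*/\lambda_j)\in[g(1-\rho),g]$. At $x_m$, use the mean $\mu_m$ and the probability $g$, and set $\lambda_m=2T$. With $Z=\sum_j\lambda_j\in[2T,3T]$, let $\Pr(X=x_j)=\lambda_j/Z$ and run $\operatorname{Poisson}(Z)$ rounds.

The action–outcome counts at different points are independent. For $j<m$, their conditional law $\Pi_{\lambda,\theta}$ is a product of Poisson laws. The intensities are affine in $\lambda\in[\lambda_*,1]$, with nonnegative slopes that sum to one. Hence $\|\partial_\lambda^i\Pi_{\lambda,\theta}\|_1\le2^i$.

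At $\lambda_*$, action 1 is never played, so $\Pi_{\lambda_*,1}=\Pi_{\lambda_*,0}$. Taylor expansion of degree $k$ at $\lambda_*$ gives
$$\frac1{\|\sigma\|}\Big\|\int(\Pi_{\lambda,1}-\Pi_{\lambda,0})\,d\sigma(\lambda)\Big\|_1\le\frac{2^{k+2}}{(k+1)!}=o(1/T).$$
The two laws of the whole sample are therefore within total variation distance $o(1)$.

Finally, $R=N/Z$ with $N=\sum_j\lambda_j\pi^{\rm e}(1|x_j)f^*(1,x_j)$. Both $N$ and $Z$ have variance $O(T)$, and $Z$ has the same law in both experiments. Thus $|R-\mathbb E_\pm N/\mathbb EZ|\le C/\sqrt T$ with probability at least $0.9$. Since $\int\lambda\,d\sigma=\lambda_*$, the two centers differ by at least
$$\frac{(m-1)v_0\lambda_*}{6KT}\ge\frac{c\,e_T}{\log^2T}.$$
Either this is $O(T^{-1/2})$ and the first bound suffices, or Lemma 2 applies. ∎

### C.4 Upper bound in Theorem 2, and Corollary 1

If $B>B_0$, merge adjacent folds as evenly as possible into $B_0$ folds, and note that $\rho^{B_0}\le1/T$. We may thus assume $B\le B_0$ and $n_b\ge T/(4B)$. Then $\kappa\le C\log T$ and $\varrho^B\le C\rho^B$. Integrating the tail bound of Theorem 1 proves the upper bound in Theorem 2.

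For $\mathcal H^\beta$, the standard estimate $\operatorname{fat}(v)\asymp v^{-d/\beta}$ gives $\Delta_T\asymp T^{-\beta/(2\beta+d)}$ and $e_T\asymp T^{-\min(1,\beta/d)}$. Thus $\rho^{B^*}\Delta_T\asymp T^{-1/2}$, and the first claim of the corollary follows from Theorem 2.

For the second claim, we may again assume $B\le B_0$, because $B_0\ge2B^*$. Merge the folds further, so that the $k$th new fold contains $1+\lfloor\omega B/(8k^2)\rfloor$ old ones. The number of new folds is
$$B-\sum_{k\ge1}\lfloor\omega B/(8k^2)\rfloor\ge(1-\omega/4)B\ge(1+\omega/2)B^*.$$
The $k$th has length at least $\omega T/(32k^2)$, and still $\kappa\le C\log T$. After integration, the first term of Theorem 1 is $O((\omega T)^{-1/2})$. The other two are $o(T^{-1/2})$. ∎

## Appendix D. Proof of Theorem 3

Use the uniform distribution on the $m\ge T\Delta_T^2/(8K)$ points from Appendix C.3. If $m$ is below a fixed constant, the bound $cT^{-1/2}$ suffices, so assume it is not. Put $v=c\min\{\Delta_T,(\log T)^{-1/2}\}$ with $c$ small.

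Use one block, with a probe and a main phase of $\operatorname{Poisson}(T)$ rounds each. At a given point $x_j$, action 1 has mean $\mu_j+v\theta$. Its probability is $g$ in the probe and $g(1-\rho\xi)$ afterwards.

Put $n=2Tg/m$ and $r=\rho/2$, so that $nv^2\le16Kc^2$. Define
$$\lambda(\theta)=n\Big(\frac12+\frac{\mu_j}4,\ \frac12-\frac{\mu_j}4\Big)+\theta u,\qquad u=\frac{nv}4(1,-1).$$
Write $\Pi(\lambda)$ for the law of two independent Poisson counts with mean vector $\lambda$. The counts $U$ of the action-1 outcomes $\pm2$ in the probe have law $\Pi(\lambda(\theta)/2)$. Those in the main phase have law $\Pi((1/2-r\xi)\lambda(\theta))$. The law of the other actions' data depends only on $\xi$.

For $\tau=\pm1$, put $\theta_\tau=(1+r\tau)/(2r\tau)$, and let $z=(1-r^2)/(2r)$. Then
$$(1-r\tau)\theta_\tau=\tau z=(1+r\tau)(\theta_\tau-1).\tag{10}$$
For small $c$, we have $v|\theta_\tau|\le v_0$, and all intensities below are positive.

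**Step 1: Splitting the probe law.** Let $\lambda^\circ=\lambda(0)/4$, and let $\ell_\tau$ be the density of $\Pi(\lambda^\circ+\tau zu)$ with respect to $\Pi(\lambda^\circ)$. If $N$ is the total count, then $\ell_1\ell_{-1}\ge(1-16z^2v^2)^N$. Hence $\max_\tau\ell_\tau\ge1/2$ unless $N>1/(32z^2v^2)$. Under $\Pi(\lambda^\circ)$, this exception has probability at most $\exp\{n-1/(32z^2v^2)\}\le T^{-2}$.

We can therefore write $\Pi(\lambda^\circ)=\gamma_1+\gamma_{-1}+\gamma_0$ with nonnegative measures such that $\gamma_\tau\le2\Pi(\lambda^\circ+\tau zu)$ for $\tau=\pm1$, and $\gamma_0$ has mass at most $T^{-2}$. With $*$ denoting convolution, define
$$F_i^\theta=\gamma_i*\Pi(\lambda(\theta)/2-\lambda^\circ),\qquad G_\tau=\gamma_\tau*\Pi(\lambda(\theta_\tau)/2-\tau zu-\lambda^\circ).$$
Then $F_1^\theta+F_{-1}^\theta+F_0^\theta=\Pi(\lambda(\theta)/2)$ and $G_\tau\le2\Pi(\lambda(\theta_\tau)/2)$.

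**Step 2: Two adaptive rules.** Define a signed measure on triples $(\theta,U,\xi)$ by
$$\begin{aligned}\Lambda={}&\sum_{\tau=\pm1}\Big\{\big(\delta_{\theta_\tau}\otimes G_\tau-\delta_0\otimes F_\tau^0\big)\otimes\delta_\tau+\big(\delta_1\otimes F_\tau^1-\delta_{\theta_\tau}\otimes G_\tau\big)\otimes\delta_{-\tau}\Big\}\\&+\big(\delta_1\otimes F_0^1-\delta_0\otimes F_0^0\big)\otimes\delta_1.\end{aligned}$$
Under the reference law $Q$, let $\theta$ be uniform on $\{0,1,\theta_1,\theta_{-1}\}$, let $U\sim\Pi(\lambda(\theta)/2)$, and let $\xi$ be an independent fair sign. Step 1 gives $|\Lambda|\le16Q$.

The $(\theta,U)$-marginal of $\Lambda$ is $\delta_1\otimes\Pi(\lambda(1)/2)-\delta_0\otimes\Pi(\lambda(0)/2)$. Thus $Q_\pm=Q\pm\Lambda/16$ are probability laws under which $U$ has the correct distribution given $\theta$. Drawing $\xi$ from its conditional law given $(\theta,U)$ is a valid rule with one update. Moreover, $\mathbb E_+\theta-\mathbb E_-\theta=1/8$.

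**Step 3: Pooling.** Add the main-phase counts to $U$ and forget $\theta$. By (10), both terms of the first difference in $\Lambda$ become $\gamma_\tau*\Pi((1-r\tau)\lambda(0)-\lambda^\circ)$. Both terms of the second become $\gamma_\tau*\Pi((1+r\tau)\lambda(1)-\lambda^\circ)$. Only the last line of $\Lambda$ survives, and its norm is at most $2T^{-2}$.

Use this construction independently at all $m\le T$ points. The pooled laws are within total variation distance $1/T$. The means of $R$ differ by at least $v/(8K)$, and its variances are at most $Cv^2/m$. Lemma 2 proves the lower bound.

**Upper bound.** The ball $\mathcal H^\beta$ has uniform $v$-nets of log-size $Cv^{-d/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply (6) with $v=T^{-\beta/(2\beta+d)}$. The order-invariant estimator $\sum_a\bar{\mathbb P}[\pi^{\rm e}(a|X)\hat f(a,X)]$ then has risk $O(T^{-\beta/(2\beta+d)})$. ∎

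## Appendix E. Proof of Theorem 4

Here $g=1/2$. Divide $[0,1]^d$ into $m=J^d$ equal cubes. Let $\psi_j,\chi_j$ be rescaled copies of two fixed nonzero smooth bumps, supported inside the cubes and satisfying the conditions of Appendix C.2. A combination of these bumps with coefficients in $[-1,1]$ has $\beta$-Hölder norm $O(J^\beta)$ for each fixed $\beta$. At horizon $T$, put $B=B_T$ and
$$v=\frac{c\sqrt{m/T}}{B^2\log T},\qquad s=c\rho_0^Bv.$$

**Parameters for (a).** Take $J=\lfloor T^{1/(2\beta+d)}\rfloor$ and $\rho_0=cT^{-\alpha/(2\beta+d)}$. For small $c$, the policies of Proposition 3 lie in $\mathcal H^\alpha$ and satisfy the required bound at every $t\le T$. Since $B\alpha<d/2$, we have $\rho_0^B\sqrt m\to\infty$. Also $vJ^\beta\to0$ and $s\asymp T^{-(B\alpha+\beta)/(2\beta+d)}/\log T$.

**Parameters for (b).** Let $\rho_0\to0$ slowly enough that $\rho_0^{-B}=T^{o(1)}$. Take $J=\lceil(\rho_0^{-B}\log^4T)^{2/d}\rceil=T^{o(1)}$. Then $\rho_0^B\sqrt m\to\infty$ and $\sqrt T\,s\to\infty$, while $vJ^k\to0$ for every fixed $k$.

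**Induction.** We construct horizons $0=T_0<T_1<\cdots$ and functions $f^{(0)}=0,f^{(1)},\dots$. Suppose $f^{(k-1)}$ and the policy through round $T_{k-1}$ are fixed. Choose $T_k\ge2T_{k-1}$ so large that its parameters $v_k,s_k$ satisfy
$$v_k\le2^{-k}\min_{1\le i<k}\min\{s_i,1/(100T_i)\}.$$
Require also that every increment $v_k\sum_j\theta_j\psi_j$ have norm at most $2^{-k}$. We use the $\beta$-Hölder norm in (a) and the $C^k$ norm in (b).

Simulate the first $T_{k-1}$ rounds independently under $f^{(k-1)}$. This turns $\widehat R_{T_k}$ into a randomized estimator, with at most $B_{T_k}$ folds, based on the remaining $T_k-T_{k-1}$ rounds. For large $T_k$, Proposition 3 applies at this horizon with baseline $f^{(k-1)}$. It gives a function $f^{(k)}$ and a policy for these rounds under which the error is at least $s_k$ with probability at least $1/4$.

The functions $f^{(k)}$ converge to some $f$, which lies in $\mathcal H^\beta$ in (a) and in $C^\infty$ in (b). Set $f^*(1,\cdot)=f$ and concatenate the policies.

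Under a fixed policy, changing the mean by at most $u$ changes $R$ by at most $u$. It changes the law of $n$ rounds by at most $nu$ in total variation. Replacing the simulated rounds by real rounds under $f^{(k)}$ therefore costs at most $T_{k-1}v_k\le1/100$ in probability. Replacing $f^{(k)}$ by $f$ costs at most another $1/100$, and moves $R$ by at most $s_k/2$. Hence, for every $k$,
$$\Pr\big(|\widehat R_{T_k}-R|\ge s_k/2\big)\ge1/5.$$
Both claims follow from the values of $s$ above. ∎
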